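# Huge-Scale Assortment Optimization with Customer Choice in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sales-based linear program (SBLP) for assortment optimization with $n$ customer types and $m$ capacitated products. Zhu et al. (2026) state a linear convergence theorem for a penalized version of this program. For the program itself, the best high-accuracy bound known to us when $n\gg m$ is $\tilde O(nm^2+m^3)$, obtained by cutting planes. We give a randomized algorithm that returns an exactly feasible solution and bid prices with duality gap at most $\varepsilon$ in $\tilde O(nm+m^{\omega+1})$ expected operations, where $\omega$ is the matrix multiplication exponent. The accuracy and the numerical range of the data enter only through logarithms. For $n\ge m^\omega$ the bound is optimal up to logarithmic factors. The result covers multinomial logit and generalized attraction demand, multiple periods, and bundles.

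**Key words:** revenue management, discrete choice, cutting planes, nearly linear time

## 1. Introduction

A retailer that personalizes its offers must divide limited stock among many customers who substitute between products. The usual planning model is the choice-based linear program (CBLP). Under the multinomial logit model (MNL) and the generalized attraction model (GAM), it is equivalent to the more compact SBLP (Gallego et al. 2015). With $n$ customer types and $m\ll n$ products, the input consists mainly of $nm$ preference weights.

For this regime, Zhu et al. (2026) proposed SPFOM, which updates a random batch of customers and then adjusts the bid prices. Their main theorem asserts linear convergence on a penalized SBLP, at a rate amounting to a constant-factor gain per pass over the data. The penalized solution may violate the capacities, and the theorem does not hold as stated (Remark 1). The best method known to us whose cost is free of condition numbers makes $\tilde O(m)$ passes. This leaves the following question: *can the SBLP itself be solved to high accuracy in about the time needed to read it?*

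### 1.1. Our Contributions

We answer the question affirmatively for $n\ge m^\omega$.

Theorem 1 gives linear convergence for the dual of the unpenalized SBLP. Each phase of our method halves the error bound and costs $\tilde O(nm+m^{\omega+1})$ operations. No uniqueness, nondegeneracy or sharpness assumption is made. Theorem 2 obtains, within the same bound, a feasible sales plan together with prices that certify its accuracy. This improves on cutting planes once $n$ is polynomially larger than $m^{\omega-1}$. For $n\ge m^\omega$ the gain is a factor of $m$, which is the most possible up to logarithms.

The proof uses a feature of logit choice. A customer's response depends on $m$ differences between a product margin and one threshold, and the threshold depends on all prices. We smooth each customer so that the threshold can be read off a single *anchor* product. One coordinate of a response can then be corrected in $\tilde O(1)$ amortized time, and a whole response is rebuilt only $\tilde O(1)$ times on average.

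### 1.2. Organization of the Paper

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithm and its guarantees. Section 5 treats extensions and Section 6 lists open questions. Proofs are in the appendix.

## 2. Related Work

Liu and van Ryzin (2008) studied the CBLP, and Gallego et al. (2015) introduced the SBLP. Zhu et al. (2026) is the closest work on solving it with very many customers. Restarted first-order methods converge linearly on linear programs, at rates governed by sharpness constants (Applegate et al. 2023, Lu and Yang 2021). Sampled best-response methods for general separable problems have costs polynomial in $1/\varepsilon$ (Dubois-Taine et al. 2026).

The cutting-plane methods of Lee et al. (2015) and Jiang et al. (2020), applied to the dual, take $\tilde O(nm^2+m^3)$ operations. Treewidth methods also multiply the input size by a power of $m$ (Dong et al. 2021). Linear programs with $N$ constraints and $d$ variables can be solved in time $\tilde O(Nd+d^{2.5})$ (van den Brand et al. 2020, 2021), but even $N=nm$ and $d=m$ would give $nm^2$. Jiang et al. (2026) obtain nearly linear time for large sums of functions of two coordinates, whereas each of our summands depends on all $m$ prices.

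Several ideas below come from earlier work:

- Charging lazy updates to a potential through a local $\ell_1$ norm, with the optimum as a hidden witness, follows Chen et al. (2022).
- Separating between an incumbent and a query point goes back to Ben-Ameur and Neto (2007).
- Our sampler combines Cauchy sketches (Indyk 2006), sketch trees (van den Brand et al. 2021) and thinning (Lewis and Shedler 1979).
- Lemma 3 adapts leverage-score reweighting (Cohen et al. 2015, Cohen and Peng 2015).
- Perturbing revenues so that few customers are tied follows Devanur and Hayes (2009).

The new parts are the smoothing, the anchor-based tracking of logit responses, and their use inside a cutting-plane method.

## 3. Model Setup and Problem Formulation

Customer type $i\in[n]$ has arrival rate $\lambda_i$ and weights $w_{ij}>0$, with the no-purchase weight normalized to one. When offered $S\subseteq[m]$, she buys $j\in S$ with probability $\pi_{ij}(S)=w_{ij}/(1+\sum_{k\in S}w_{ik})$. Product $j$ has price $r_j$ and capacity $c_j$.

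### 3.1. CBLP

The CBLP chooses a distribution $X_i$ over assortments for each type:
$$
\max \sum_{i,S}\lambda_iX_i(S)\sum_{j\in S}r_j\pi_{ij}(S)\quad\text{s.t.}\quad \sum_i\sum_{S\ni j}\lambda_iX_i(S)\pi_{ij}(S)\le c_j\quad(j\in[m]).
$$

### 3.2. SBLP

The achievable purchase probabilities of type $i$ form the polytope
$$P_i=\Big\{y\in\mathbb R^m_+:\ y_j\le w_{ij}\big(1-\textstyle\sum_ky_k\big)\text{ for all }j\Big\}$$
(Gallego et al. 2015). We solve
$$
\mathrm{OPT}=\max\Big\{\sum_i\langle r_i,y_i\rangle:\ \sum_iA_iy_i\le c,\ y_i\in P_i\Big\},\qquad A_i=B\,\mathrm{diag}(\gamma_{i1},\dots,\gamma_{im}),\tag{1}
$$
where $B\in\{0,1\}^{m\times m}$. The SBLP is the case $B=I$, $\gamma_{ij}=\lambda_i$, $r_{ij}=\lambda_ir_j$.

Let $U\ge\max\{n,m,1/\varepsilon\}$ satisfy $w_{ij},\gamma_{ij},c_j\in[1/U,U]$ and $r_{ij}\in[0,U]$. We may assume that $U$ exceeds any fixed constant. The notation $\tilde O$ hides powers of $\log U$.

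We let $\omega\le3$ be any exponent for which $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. The value $2.372$ is admissible (Alman et al. 2025), and a recent preprint gives every $\omega>9/4$ (OpenAI 2026).

We count real arithmetic operations, including $\exp$, $\log$ and uniform random draws. The algorithm solves monotone scalar equations and a convex problem in two variables, all with ranges and derivatives bounded by $U^{O(1)}$. Nested bisection solves them to error $U^{-\log U}$ in $\tilde O(1)$ steps. We treat these solutions as exact, since they are used $U^{O(1)}$ times in estimates that tolerate errors of size $U^{-O(1)}$.

## 4. Methodology Framework and Analysis

A cutting-plane method needs $\tilde O(m)$ cuts, and we cannot afford a pass over the customers for each. We therefore keep an incumbent price vector and slide it toward each query for as long as a smoothed dual objective falls quickly. The stopping point supplies a cut. The total fall bounds the distance traveled, and that distance bounds the work spent on customers.

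### 4.1. The Primal-Dual Approach

Define
$$
f_i(p)=\max_{y\in P_i}\langle y,p\rangle,\qquad p_i(\eta)=r_i-A_i^\top\eta,\qquad F(\eta)=\langle c,\eta\rangle+\sum_if_i(p_i(\eta)).
$$
By duality, $\min_{\eta\ge0}F=\mathrm{OPT}$. Since $F(0)\le U^2$ and $F(\eta)\ge\langle c,\eta\rangle$, a minimizer $\eta^*$ lies in $Q=[0,U^3]^m$. On $Q$, all margins satisfy $|p_{ij}|\le U^6$.

Fix a small constant $\kappa$ and a large constant $C_0$, and put $L=\lceil C_0\log U\rceil$. Constants in $O$, $\Omega$ and $\Theta$ depend on neither. *With high probability* (w.h.p.) means with failure probability $U^{O(1)}e^{-\Omega(L)}$. A phase receives an error bound $\Delta\in[U^{-100},U^2]$ and uses
$$\mu=\frac{\kappa\Delta}{(n+m)L},\qquad \Lambda=\frac{L}{\kappa^2}.$$

**Smoothed responses.** Fix a customer and drop the index $i$. The polytope $P$ consists of the points $y(x)$, $x\in[0,1]^m$, where
$$y_0(x)=\Big(1+\sum_jw_jx_j\Big)^{-1},\qquad y_j(x)=y_0(x)w_jx_j\quad(j\in[m]).$$
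With $\mathrm{ent}$ denoting binary entropy in nats, put
$$
H(x)=y_0(x)\sum_jw_j\,\mathrm{ent}(x_j),\qquad G(x)=y_0(x)\sum_j\big[L+\log(x_j(1-x_j))\big].
$$
For $(\delta,\nu)\in\Pi=[U^{-110},U^{110}]^2$, define
$$
Z=\max_{x\in(0,1)^m}\big\{\langle y(x),p\rangle+\delta H(x)+\nu G(x)\big\},\qquad \varphi=Z-\mu\log(\delta\nu).
$$
From now on $x,y,y_0,H,G$ refer to the maximizer. Write
$$
\theta_j=\log\frac{x_j}{1-x_j},\quad u_j=p_j-Z,\quad s_j=\delta+\frac{2\nu}{w_j}\cosh\theta_j,\quad \beta_j=y_0w_jx_j(1-x_j),
$$
and $\beta_0=\sum_{j\ge1}\beta_j\le1$. The customer's *local seminorm* is
$$\|v\|=\sum_{j\ge1}\beta_j\,|v_j-\langle y,v\rangle|.$$

**Lemma 1.** *Let $\|p\|_\infty\le U^6$ and $(\delta,\nu)\in\Pi$.*

*(a) The maximizer is unique, $Z$ is smooth and convex in $(p,\delta,\nu)$ with gradient $(y,H,G)$, and*
$$u_j=\delta\theta_j+\frac{2\nu}{w_j}\sinh\theta_j.\tag{2}$$

*(b) We have $\beta_0\le H\le L\beta_0$, $\ mLy_0/2\le G\le mLy_0$, and $\nu y_0/2\le\beta_j(s_j-\delta)\le\nu y_0$.*

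*(c) We have $0\le Z-f(p)\le\delta H+\nu G$, and for every $p'$,*
$$\langle y,p'-p\rangle+\tfrac12\|p'-p\|\le f(p')-f(p)+2(\delta H+\nu G).\tag{3}$$

*(d) If $(\delta,\nu)$ minimizes $\varphi$ over $\Pi$, then $\delta H=\nu G=\mu$. Consequently*
$$\frac\mu L\le\delta\beta_0\le\mu,\qquad \frac{\mu}{mL}\le\nu y_0\le\frac{2\mu}{mL},\qquad\sum_{j\ge1}\beta_js_j\le3\delta\beta_0.$$

Each customer has her own pair $(\delta,\nu)$. Let $\Phi(\eta)=\langle c,\eta\rangle+\sum_i\varphi_i$, and let $\|v\|_{\rm loc}$ be the sum over $i$ of customer $i$'s seminorm of $A_i^\top v$.

**Stored responses.** The algorithm stores approximations $\hat\theta$ and $\tilde y$ for each customer. An *epoch* is the period between two full refreshes of that customer, and a superscript $\circ$ marks values at its start. The quantities $\hat x_j,\hat s_j,\hat\beta_j$ are computed from $\hat\theta_j$ and the frozen value $y_0^\circ$. We also put $\hat s_0=\delta$ and $\hat\beta_0=\beta_0^\circ$.

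**Algorithm 1: updating one customer.**

FULL:
1. Minimize $\varphi$ over $\Pi$ at the current margins and compute the smoothed response.
2. Set $\hat\theta=\theta^\circ$ and $\tilde y=y^\circ$, and set a counter to zero.
3. Let the *anchors* be $J=\{k\in[m]:s_k^\circ\le12\delta\}$. Give anchor $k$ an *allowance* $\kappa\beta_k^\circ$.

REFRESH$(j)$, for $j\in\{0,\dots,m\}$:
1. Add $\hat\beta_j\hat s_j$ to the counter. If it exceeds $\delta\beta_0^\circ/8$, call FULL and return. This always happens for $j=0$.
2. Remove $j$ from $J$ and take the first $k\in J$. Recompute $\hat\theta_j$ from (2), using $p_j-p_k+u_k^\circ$ in place of $u_j$.
3. Set $\tilde y_j=y_0^\circ w_j\hat x_j$. Keep $\sum_l\tilde y_l$ unchanged by making opposite changes at anchors. Each change uses up its absolute value in allowance, and allowances are spent in index order.

We call steps 2–3 a *partial refresh*. By Lemma 1(d) and Markov's inequality, the anchors initially carry at least $3/4$ of $\beta_0^\circ$. Removing anchor $k$ adds at least $\delta\beta_k^\circ$ to the counter. Together with Lemma 1(b,d), this gives at all times
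$$\sum_{k\in J}\beta_k^\circ\ge\tfrac58\beta_0^\circ,\qquad \hat\beta_j\hat s_j\ge\frac{\mu}{2mL}.\tag{4}$$
In particular, an epoch contains at most $mL/4$ partial refreshes.

**Clocks.** When $\eta$ moves with velocity $d$, customer $i$'s margins move with velocity $h=-A_i^\top d$. Put $h_0=\langle\tilde y,h\rangle$, and let $\rho$ be the distribution on $J$ proportional to $\beta_k^\circ$. For $0\le j\le m$, let $a_j$ be the expected median of $|h_j-h_k|$ over $2L+1$ independent draws $k\sim\rho$. Put
$$N_i=\sum_{j=0}^m\hat\beta_ja_j,\qquad N=\sum_iN_i.$$
The customer has a Poisson clock of rate $\Lambda a_j/\hat s_j$ for each $j$, and its ring calls REFRESH$(j)$. She also has an *audit clock* of rate $\Lambda N_i/\mu$. All rates are constant between rings and changes of direction.

**Lemma 2.** *W.h.p., the following hold for every customer throughout a phase. The allowances suffice, $\delta H+\nu G=O(L\mu)$, and*
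$$|\langle\tilde y-y,v\rangle|=O(\kappa)\|v\|\quad\text{for all }v,\tag{5}$$
$$N_i=\Theta(\|h\|),\qquad\sum_{j=0}^m\hat\beta_j\,\mathbb E_{k\sim\rho}|h_j-h_k|=O(\|h\|).\tag{6}$$

Some cuts are built from samples for which only a first moment is controlled. The next lemma makes those cuts reliable. Put $K=144mL$.

**Lemma 3.** *There is an $\tilde O(m^\omega)$-time procedure that maps $g_1,\dots,g_K\in\mathbb R^m$ to a convex combination $\hat g$, with the following property. Suppose the $g_k$ are i.i.d., $v$ is fixed with $\|v\|_2\le e^L$, and $\mathbb E|\langle g_k,v\rangle|\le D$. Then with probability at least $1-e^{-L}$, either some $\|g_k\|_2>e^L$ or $|\langle\hat g,v\rangle|\le17D+e^{-L}$.*

**Algorithm 2: SEARCH$(q)$.** Put $d=q-\eta$. Move $\eta$ with velocity $d$, running the clocks. Write $\tilde g=c-\sum_iA_i\tilde y_i$.

1. As soon as $\eta=q$ or $\langle\tilde g,d\rangle\ge0$, stop and return $\tilde g$.
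2. When an audit clock rings, freeze $\eta$ and all stored data. Wait for $L$ further audit rings. If this takes time $\tau$, put $\hat N=L\mu/(\Lambda\tau)$. If $\langle\tilde g,d\rangle+\sqrt\kappa\hat N<0$, resume the motion.
3. Otherwise stay frozen for $K$ more audit rings. If the $k$th belongs to customer $i$, let $g_k$ be a subgradient at $d$ of $v\mapsto\|A_i^\top v\|$, scaled so that $\langle g_k,d\rangle=\hat N$. Stop and return $\tilde g+\sqrt\kappa\,\hat g$, with $\hat g$ from Lemma 3.

We use the following published result.

**Fact 1** (Vaidya 1996; see also Jiang et al. 2020, Table 1). *Given a cube in $\mathbb R^m$ of side $R$ and a radius $0<\varrho<R$, there is a method that queries points $q_t$ in the cube and receives nonzero vectors $g_t$. After $O(m\log(2mR/\varrho))$ queries, the part of the cube satisfying every $\langle g_t,\eta-q_t\rangle\le0$ contains no ball of radius $\varrho$. The method uses $O(m^{\omega+1}\log(2mR/\varrho))$ operations.*

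**Algorithm 3: PHASE$(\eta,\Delta)$.**

1. Call FULL for every customer.
2. Run the method of Fact 1 on $Q$ with $\varrho=e^{-4L}$, answering each query by SEARCH. The incumbent and stored data carry over between searches. Stop early if an answer is zero.
3. Return the incumbent $\eta$.

A phase is aborted if a step cannot be completed or if it exceeds $U^{10}$ operations.

### 4.2. Optimality Guarantees

Call $\int\|d\|_{\rm loc}\,dt$ the *length* of the incumbent's path. The clocks can be run without scanning the customers.

**Lemma 4.** *A phase can be implemented so that w.h.p. it coincides with the process above. Apart from Fact 1 and the computation of the $g_k$ and $\hat g$, the expected work is $\tilde O(m)$ per epoch, $\tilde O(m)$ per audit ring, $\tilde O(m^2)$ per search, and $\tilde O(m/\mu)$ per unit of length.*

**Theorem 1 (Linear Convergence).** *Let $\eta\in Q$ and $F(\eta)-\mathrm{OPT}\le\Delta$, where $\Delta\in[U^{-100},U^2]$. With probability at least $1-U^{-4}$, PHASE$(\eta,\Delta)$ returns $\eta^+\in Q$ with*
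$$F(\eta^+)-\mathrm{OPT}\le\Delta/2.$$
*In expectation it makes $\tilde O(n+m)$ full refreshes and $\tilde O(nm+m^{\omega+1})$ operations. The same holds if the revenues satisfy only $|r_{ij}|\le U$.*

**Theorem 2 (Nearly Linear Time).** *There is a randomized algorithm that returns a feasible solution $y$ of (1) and prices $\eta\ge0$ with*
$$F(\eta)-\sum_i\langle r_i,y_i\rangle\le\varepsilon,$$
*using $\tilde O(nm+m^{\omega+1})$ operations in expectation.*

The proofs are in Appendices A.5 and A.6.

The term $nm$ is necessary. Take unit prices, rates and weights, with slack capacities. Raising one weight to $2$ raises OPT by $1/((m+1)(m+2))$. For $\varepsilon$ below half this amount, any algorithm must detect one marked entry among $nm$. That requires $\Omega(nm)$ reads, even with randomization.

**Remark 1.** We do not use Theorem 2 of Zhu et al. (2026), which fails as stated. Take $n=m=1$, unit weights, price and rate, capacity $1/4$, and penalty parameter $1/8$. With the penalty subtracted, as its derivation requires, the optimal sales lie strictly between $1/4$ and $1/2$. SPFOM's inner problem returns $0$ or $1/2$ unless the bid price equals $1$. Start from bid price $0$ with any transcendental step size. Every bid price is then a rational polynomial in the step size without constant term, so it never equals $1$. Hence the sales iterates do not approach the optimum.

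### 4.3. Mapping the SBLP Solution to the CBLP

We use the nested construction of Gallego et al. (2015). For $y=y(x)$, sort so that $x_1\ge\dots\ge x_m$, and put $x_0=1$ and $x_{m+1}=0$. For $0\le l\le m$, offer $\{1,\dots,l\}$ with probability $y_0(x_l-x_{l+1})(1+\sum_{j\le l}w_j)$. These probabilities sum to one and produce the sales $y$. Theorem 2 therefore solves the CBLP within the same bound.

## 5. Extensions

### 5.1. Extension 1: Multi-Period Setting

With $T$ periods sharing one inventory, treat each type-period pair as a customer. Theorem 2 gives $\tilde O(nTm+m^{\omega+1})$ operations, even when prices and weights change over time.

### 5.2. Extension 2: Bundling and the GAM

If the $m$ products are bundles of at most $m$ resources, let $B$ be the incidence matrix, padded with zero rows.

For a GAM with shadow weights $0\le v_{ij}<w_{ij}$, the probability of buying $j$ is $w_{ij}/(w_{ij}-v_{ij})$ times the MNL probability under the weights $(w_{ij}-v_{ij})/(1+\sum_kv_{ik})$. This is an instance of (1) with $\gamma_{ij}=\lambda_iw_{ij}/(w_{ij}-v_{ij})$ and $r_{ij}=\gamma_{ij}r_j$. Theorem 2 applies to both extensions, with $U$ bounding the transformed data.

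## 6. Conclusions and Future Research

When customers greatly outnumber products, solving the SBLP to high accuracy costs no more than reading it, up to logarithmic factors. This is a complexity result: the logarithmic factors are large, and we report no experiments. It remains open whether the additive term can be reduced, whether $nm$ can be replaced by the number of nonzero weights, and whether the same work can be achieved with low parallel depth.

## References

Alman J, Duan R, Vassilevska Williams V, Xu Y, Xu Z, Zhou R (2025) More asymmetry yields faster matrix multiplication. *SODA*.

Applegate D, Hinder O, Lu H, Lubin M (2023) Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Programming* 201.

Ben-Ameur W, Neto J (2007) Acceleration of cutting-plane and column generation algorithms. *Networks* 49.

van den Brand J, Lee YT, Sidford A, Song Z (2020) Solving tall dense linear programs in nearly linear time. *STOC*.

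van den Brand J, Lee YT, Liu YP, Saranurak T, Sidford A, Song Z, Wang D (2021) Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*.

Chen L, Kyng R, Liu YP, Peng R, Probst Gutenberg M, Sachdeva S (2022) Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.

Cohen MB, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015) Uniform sampling for matrix approximation. *ITCS*.

Cohen MB, Peng R (2015) $\ell_p$ row sampling by Lewis weights. *STOC*.

Devanur NR, Hayes TP (2009) The adwords problem. *ACM EC*.

Dong S, Lee YT, Ye G (2021) A nearly-linear time algorithm for linear programs with small treewidth. *STOC*.

Dubois-Taine B, Pfeiffer L, Oudjane N, Seguret A, Bach F (2026) Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637.

Gallego G, Ratliff R, Shebalov S (2015) A general attraction model and sales-based linear program for network revenue management under customer choice. *Oper. Res.* 63.

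Indyk P (2006) Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53.

Jiang H, Lee YT, Song Z, Wong SC (2020) An improved cutting plane method for convex optimization, convex-concave games and its applications. *STOC*.

Jiang S, Li L, Sidford A, Zhang C (2026) Two-sparse finite-sum optimization. arXiv:2612.06765.

Lee YT, Sidford A, Wong SC (2015) A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*.

Lewis PAW, Shedler GS (1979) Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.* 26.

Liu Q, van Ryzin G (2008) On the choice-based linear programming model for network revenue management. *M&SOM* 10.

Lu H, Yang J (2021) Nearly optimal linear convergence of stochastic primal-dual methods for linear programming. Preprint.

OpenAI (2026) An upper bound of 9/4 for the matrix multiplication exponent. Preprint.

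Renegar J (1988) A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Programming* 40.

Vaidya PM (1996) A new algorithm for minimizing convex functions over convex sets. *Math. Programming* 73.

Zhu D, Qin H, Lee C, Saito Y, Kawashima T, Fukumizu K (2026) Huge-scale assortment optimization with customer choice: A parallel primal-dual approach. arXiv:2602.22421.

## Appendix A. Omitted Proofs

We repeatedly use the identity, valid for all $x,x'\in[0,1]^m$,
$$y(x')-y(x)=y_0(x')\sum_jw_j(x_j'-x_j)\big(e_j-y(x)\big).\tag{7}$$
To verify it, put $t=y_0(x')/y_0(x)$. The terms in $e_j$ sum to $y(x')-ty(x)$, and the other terms sum to $-(1-t)y(x)$.

### A.1. Proof of Lemma 1

(a) The maximum is attained because $G\to-\infty$ at the boundary. Clearing the denominator shows that $Z$ is the unique root of
$$
Z=\sum_j\max_{x_j}\Big[w_jx_j(p_j-Z)+\delta w_j\mathrm{ent}(x_j)+\nu\big(L+\log(x_j(1-x_j))\big)\Big].\tag{8}
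$$
Each bracket is strictly concave, and its first-order condition is (2). The implicit function and envelope theorems give smoothness and the gradient. As a maximum of linear functions, $Z$ is convex.

(b) We have $H\le U^2$ and $G\le mL$, and the choice $x_j\equiv1/2$ gives $Z\ge-U^6$. Thus $|Z|\le U^{O(1)}$, and (2) gives $|\theta_j|\le L/4$ for large $C_0$.

Put $\underline x_j=\min\{x_j,1-x_j\}=1/(1+e^{|\theta_j|})$. Then $\mathrm{ent}(x_j)=\underline x_j|\theta_j|-\log(1-\underline x_j)$, which lies between $x_j(1-x_j)$ and $Lx_j(1-x_j)$. This bounds $H$. The bounds on $G$ and on $\beta_j(s_j-\delta)$ follow from $x_j(1-x_j)=1/(2+2\cosh\theta_j)$.

(c) By (2),
$$w_j(u_j^+-x_ju_j)=w_j|u_j|\underline x_j\le\delta w_j\mathrm{ent}(x_j)+\nu.$$
Hence (8) gives $Z\ge\sum_jw_j(p_j-Z)^+$, which implies $Z\ge\langle y(x'),p\rangle$ for every $x'$. Therefore
$$\langle y,p\rangle\le f(p)\le Z=\langle y,p\rangle+\delta H+\nu G.$$

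Given $v$, take $x_j'=x_j\pm x_j(1-x_j)$, with the sign of $v_j-\langle y,v\rangle$. Then $y_0(x')\ge y_0/2$, so (7) gives $f(v)\ge\langle y,v\rangle+\frac12\|v\|$. Apply this to $p'$ and to $p$, and use the triangle inequality. The left side of (3) is then at most $f(p')-f(p)+2(f(p)-\langle y,p\rangle)$, which proves (3).

(d) Note that $U^{-103}\le\mu\le U^2$. By (b), $\delta H<\mu$ when $\delta=U^{-110}$, and $\nu G<\mu$ when $\nu=U^{-110}$. So $\varphi$ decreases inward from both lower faces of $\Pi$.

At $x_j\equiv1/2$, both $H$ and $G$ are at least $U^{-2}$. So $\varphi\ge U^{107}$ on the upper faces, whereas $\varphi\le U^7$ at the lower corner. The minimizer is therefore interior, and $\delta H=\nu G=\mu$. The remaining claims follow from (b). ∎

### A.2. Proof of Lemma 2

A *$j$-interval* is a maximal part of an epoch without a ring of clock $j$. On it, $\hat s_j$ and $\hat\beta_j$ are constant. A clock accumulates integrated rate $L$ without ringing with probability at most $e^{-L}$, and there are $U^{O(1)}$ intervals. So w.h.p. every $j$-interval satisfies
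$$\int a_j\,dt\le\kappa^2\hat s_j.\tag{9}$$
Each epoch is a single $0$-interval. The rest of the proof is deterministic.

Fix an epoch and let $\ell=\int\|h\|\,dt$, measured from its start. Consider the bounds
$$|\hat\theta_j-\theta_j|\le\kappa\quad(j\in[m]),\qquad\ell\le\kappa\delta\beta_0^\circ.\tag{10}$$
They hold initially. We show that while they hold, they hold with $O(\kappa^2)$ in place of $\kappa$, including just after a partial refresh, and that this refresh can be completed. All quantities in (10) are continuous between refreshes, so (10) then never fails.

*The stored response.* By Lemma 1(a), $\dot u_j=h_j-\langle y,h\rangle$ and $\dot\theta_j=\dot u_j/s_j$. Thus
$$\Big|\frac{d}{dt}\log y_0\Big|\le\sum_j\beta_j|\dot\theta_j|\le\frac{\|h\|}{\delta},$$
and (10) gives $|\log(y_0/y_0^\circ)|\le\kappa$. The logarithms of $s_j$ and $x_j(1-x_j)$ are $1$-Lipschitz in $\theta_j$. Hence $\hat s_j=\Theta(s_j)$ and $\hat\beta_j=\Theta(\beta_j)$.

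Write $\tilde y_j=y_0^\circ w_j\tilde x_j$. Outside $J$ we have $\tilde x_j=\hat x_j$. On $J$, the allowance gives $|\tilde x_j-\hat x_j|\le\kappa\hat x_j(1-\hat x_j)$. In both cases $|\tilde x_j-x_j|=O(\kappa)x_j(1-x_j)$. Since $\sum_j\tilde y_j=1-y_0^\circ$, we have $\tilde y=y(\tilde x)$, and (7) yields (5).

*Movement within an interval.* Use the same $2L+1$ draws for the medians defining $a_j$ and $a_0$. For some draw $k$, both $|h_j-h_k|$ and $|h_0-h_k|$ are at most their medians. Hence $|h_j-h_0|\le a_j+a_0$, and by (5),
$$|\dot u_j|\le a_j+a_0+O(\kappa)\|h\|.\tag{11}$$
By (9) and (10), $\int|\dot u_j|\,dt=O(\kappa^2)\hat s_j$ on each $j$-interval. So $\theta_j$ moves by $O(\kappa^2)$ there.

An anchor $k$ is still in its first interval and has $s_k^\circ\le12\delta$. Thus $|u_k-u_k^\circ|=O(\kappa^2)\delta$. Since $u_j=p_j-p_k+u_k$, a partial refresh obtains $u_j$ within $O(\kappa^2)\delta$, and hence $\theta_j$ within $O(\kappa^2)$. This proves $|\hat\theta_j-\theta_j|=O(\kappa^2)$.

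*The bound on $\ell$.* A partial refresh changes $\hat\theta_j$ by $O(\kappa^2)$, so it at most doubles $\hat\beta_j\hat s_j$. Lemma 1(d) and the counter give
$$\sum_{j\ge1}\ \sum_{j\text{-intervals}}\hat\beta_j\hat s_j\le3\delta\beta_0^\circ+2\cdot\frac{\delta\beta_0^\circ}8\le4\delta\beta_0^\circ.\tag{12}$$
Therefore $\ell=\sum_j\int\beta_j|\dot u_j|\,dt=O(\kappa^2)\delta\beta_0^\circ$.

*Allowances.* A partial refresh changes $\tilde y_j$ by $O(\kappa^2)\hat\beta_j$, plus at most $\kappa\beta_j^\circ$ if $j$ was an anchor. By the counter, these changes total at most $(1/8+O(\kappa))\kappa\beta_0^\circ$. By (4), the surviving anchors were given at least $\frac58\kappa\beta_0^\circ$. So the allowances suffice, which completes the proof of (10).

*The remaining claims.* Inequality (12) gives $\sum_{j\ge1}\hat\beta_j\le4\beta_0^\circ$, so $\beta_0=O(\beta_0^\circ)$. Lemma 1(b,d) then gives $\delta H+\nu G=O(L\mu)$.

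Multiplying (11) by $\beta_j$ and summing gives $\|h\|\le O(N_i)+O(\kappa)\|h\|$, so $\|h\|=O(N_i)$.

For the converse put $z=\langle y,h\rangle$. By (4), $\mathbb E_{k\sim\rho}|h_k-z|=O(\|h\|/\beta_0^\circ)$. By (5), $|h_0-z|=O(\kappa)\|h\|$. The triangle inequality through $z$ gives the second part of (6). A median of nonnegative numbers is at most twice their mean, so $N_i=O(\|h\|)$. ∎

### A.3. Proof of Lemma 3

Put $\sigma=1/(36L)$ and $\vartheta=1/(7L)$. If some $\|g_k\|_2>e^L$, return $g_1$. Otherwise, for weights $\psi\in(0,1]^K$, define
$$
M=e^{-4L}I+\sum_k\psi_kg_kg_k^\top,\qquad\chi_k=g_k^\top M^{-1}g_k,\qquad\psi_k'=\min\{1,(\sigma/\chi_k)^{1-\vartheta}\}.
$$
We always have $\chi_k/\sigma\le e^{7L}$.

Changing the weights by factors in $[e^{-a},e^a]$ changes each $\chi_k$ by such a factor. So $\log\psi\mapsto\log\psi'$ is a $(1-\vartheta)$-contraction in the maximum norm. After $L^2$ iterations from $\psi=\mathbf 1$, each costing $\tilde O(m^\omega)$, we have $\psi_k/\psi_k'\in[1/2,2]$ for all $k$.

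It follows that $\psi_k\chi_k\le2e\sigma\le6\sigma$ for all $k$, and $\psi_k\chi_k\ge\sigma/2$ whenever $\chi_k>\sigma$. Since $\sum_k\psi_k\chi_k\le m$, the set $\mathcal I=\{k:\chi_k\le\sigma\}$ has at least $K/2$ elements. On $\mathcal I$ we have $\psi_k\ge1/2$. Return the average $\hat g$ of the $g_k$ over $\mathcal I$.

Let $X_k=|\langle g_k,v\rangle|$, and assume $D>0$, as the other case is trivial. The variables $\min\{1,LX_k/(KD)\}$ are independent with total mean at most $L$. By Chernoff's bound, their sum is at most $3L$ with probability at least $1-e^{-L}$. In that event, after at most $3L$ indices are discarded, the remaining $X_k$ sum to at most $3KD$.

Put $z_k=\sqrt{\psi_k}X_k$, $S=\sum_kz_k$ and $z_*=\max_kz_k$. By Cauchy–Schwarz,
$$z_*^2\le6\sigma\,v^\top Mv\le6\sigma(z_*S+e^{-2L}),$$
so $z_*\le6\sigma S+e^{-L}$. Hence
$$S\le3KD+3Lz_*\le3KD+S/2+3Le^{-L}.$$
Finally, $|\langle\hat g,v\rangle|\le2\sqrt2\,S/K\le17D+e^{-L}$. ∎

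### A.4. Proof of Lemma 4

Split each audit clock into its $m+1$ summands. Every clock then has rate $\alpha a_j$, for a stored multiplier $\alpha\le U^{O(1)}$. At the start of a search compute $B^\top\eta$ and $b=-B^\top d$. Any margin, and any $h_j=\gamma_{ij}b_j$ with $j\ge1$, is then available in constant time. Maintaining the sums $\sum_i\gamma_{ij}\tilde y_{ij}$ also maintains $\langle\tilde g,d\rangle$.

*Proposals.* At the start of each epoch, draw $L$ *hidden anchors* independently from $\rho$. For each clock and each hidden anchor $k$ still in $J$, store $\alpha(h_j-h_k)$ as a linear form in $b$. Each form generates proposals at a rate equal to its absolute value. The clock thus receives proposals at rate $\alpha\bar a_j$, where $\bar a_j$ is the sum of $|h_j-h_k|$ over the surviving hidden anchors.

At a proposal, draw a fresh median $V$ as in the definition of $a_j$, and ring with probability $\min\{1,V/\bar a_j\}$. The resulting rate falls short of $\alpha a_j$ by $\alpha\,\mathbb E(V-\bar a_j)^+$. Refresh proposals are ignored while the state is frozen.

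*Forms with $j\ge1$.* These are $\alpha'b_j-\alpha''b_k$ with $\alpha',\alpha''>0$. For each pair $(j,k)$, keep the forms of all customers in a balanced tree ordered by $\alpha'/\alpha''$, with subtree sums of both coefficients. The sign changes at most once along this order. So an update, the total absolute value, and a proportional sample each cost $\tilde O(1)$. A further tree over the $m^2$ pairs is rebuilt once per search.

*Forms with $j=0$.* These occupy $O(nL)$ leaves of a binary tree of depth at most $L$. Give each leaf $L^3$ independent standard Cauchy multipliers. At each node store the $L^3$ corresponding weighted sums of the forms below it.

Evaluated at a fixed $b$, each sum is a standard Cauchy variable times the total absolute value below the node. The median of their absolute values therefore estimates that total within a factor $1\pm1/L$, except with probability $e^{-\Omega(L)}$.

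Walk down the tree, choosing children in proportion to these estimates. Each leaf is reached with a known probability within a constant factor of its true share. Start walks at a large constant times the root estimate, and thin at the leaf. This gives exactly the required proposal rates. A walk costs $\tilde O(m)$, and changing one coefficient costs $\tilde O(1)$.

*Updates.* An epoch has $O(mL)$ partial refreshes. Allowances are spent in order, so these change $O(mL)$ entries of $\tilde y$ in total. At most $L$ hidden anchors are removed, at cost $\tilde O(m)$ each. So an epoch costs $\tilde O(m)$, including FULL.

*Coupling.* Call the process of Section 4.1 *ideal*, and cap it at $U^{10}$ rings. It is independent of the Cauchy variables and of the seeds that generate the hidden anchors. Realize the implemented rings by thinning the ideal ones. The two processes agree until an ideal ring is rejected or a sketch is inaccurate. By independence, w.h.p. the sketches are accurate at all $U^{O(1)}$ ideal states.

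Fix an ideal state and a clock, and let $t$ be a $2/3$-quantile of $|h_j-h_k|$ under $\rho$. Then $V\le t$ except with probability $e^{-\Omega(L)}$. By (4), each hidden anchor survives and has $|h_j-h_k|\ge t$ with probability at least $5/24$. So $\bar a_j\ge t$ except with probability $e^{-\Omega(L)}$. The expected total shortfall in rates is therefore $U^{O(1)}e^{-\Omega(L)}$.

Each search moves for at most one unit of time. Audits arrive at rate $\Lambda N/\mu$, and each freezes the state for expected time at most $(L+K)\mu/(\Lambda N)$. So the expected total time, including frozen time, is $U^{O(1)}$. Hence w.h.p. no ideal ring is rejected.

*Cost of proposals.* Given the ideal state, $\mathbb E\bar a_j\le L\,\mathbb E_{k\sim\rho}|h_j-h_k|$. Proposals with $j\ge1$ cost $\tilde O(1)$ and have $\alpha=\tilde O(m\hat\beta_j/\mu)$, by (4). Proposals with $j=0$ cost $\tilde O(m)$ and have $\alpha=\tilde O(\hat\beta_0/\mu)$, by Lemma 1(d).

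By (6), expected work accrues at rate $\tilde O(m\|d\|_{\rm loc}/\mu)$. During motion this is $\tilde O(m/\mu)$ per unit of length. While frozen, audit rings arrive at rate $\Omega(\|d\|_{\rm loc}/\mu)$, so each costs $\tilde O(m)$. Because work is capped, the exceptional events contribute negligibly to the expectation. ∎

### A.5. Proof of Theorem 1

We analyze the ideal process, stopped at the first failure of Lemma 2 or of a high-probability event named below. Lemmas 1(c) and 2 give $|\Phi-F|=O(nL\mu)$ at the incumbent. Each $\tau$ is a sum of $L$ independent exponentials of rate $\Lambda N/\mu$, so w.h.p. every $\hat N$ lies in $[N/2,2N]$.

*Cuts.* Suppose SEARCH$(q)$ stops at $\eta$ and returns $g$. The vector $q-\eta$ is a nonnegative multiple of $d$, so the stopping rules give $\langle g,q-\eta\rangle\ge0$.

Put $v=\eta^*-\eta$. Summing (3) over customers gives
$$\langle\nabla\Phi,v\rangle+\tfrac12\|v\|_{\rm loc}\le\mathrm{OPT}-F(\eta)+O(nL\mu).$$
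In step 3, customer $i$ is drawn with probability $N_i/N$. By (6), every fixed $v'$ satisfies
$$
\mathbb E|\langle g_k,v'\rangle|\le\sum_{i:N_i>0}\frac{N_i}{N}\,\frac{\hat N}{\|A_i^\top d\|}\,\|A_i^\top v'\|=O(\|v'\|_{\rm loc}).
$$
Taking coordinate vectors for $v'$ and using Markov's inequality shows that w.h.p. all $\|g_k\|_2\le e^L$.

The vector $v$ is fixed before the samples are drawn. So Lemma 3 and (5) give, w.h.p. and for either kind of answer,
$$\langle g-\nabla\Phi,v\rangle\le O(\sqrt\kappa)\|v\|_{\rm loc}+e^{-L}.$$
For small $\kappa$ we conclude that
$$\langle g,\eta^*-q\rangle\le\mathrm{OPT}-F(\eta)+O(nL\mu),\qquad\|g\|_2\le e^{2L}.\tag{13}$$

*Descent.* A full refresh cannot increase $\Phi$, and a partial refresh leaves it unchanged. During motion $\langle\tilde g,d\rangle<0$, and by (5),
$$\dot\Phi\le\langle\tilde g,d\rangle+O(\kappa)\|d\|_{\rm loc}.$$
Call a moment *slow* if $-\langle\tilde g,d\rangle\le\sqrt\kappa N/2$. At all other moments, (6) gives $\dot\Phi\le-\Omega(\sqrt\kappa)\|d\|_{\rm loc}$.

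An audit at a slow moment ends the search. So w.h.p. the audit rate, integrated over the slow moments of one search, is at most $L$. Those moments therefore contribute length $O(\kappa^2\mu)$.

There are $O(mL)$ searches. Hence at every time in the phase,
$$\Phi\le\Phi_{\rm then}-\Omega(\sqrt\kappa)\cdot(\text{length traveled since then})+O(mL\mu),\tag{14}$$
where "then" is any earlier time in the phase.

*Accuracy.* Suppose every search stopped at a point with $F(\eta)-\mathrm{OPT}>CnL\mu$, for a large absolute constant $C$. By (13), every answer would satisfy $\langle g,\eta^*-q\rangle\le-\mu$, and in particular would be nonzero. All points of $Q$ within distance $e^{-3L}$ of $\eta^*$ would survive every cut. They contain a ball of radius $e^{-4L}$, contrary to Fact 1.

So some incumbent has error $O(nL\mu)$. By (14), the final error is $O((n+m)L\mu)=O(\kappa\Delta)$, which is at most $\Delta/2$.

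*Work.* Initially $\Phi\le\mathrm{OPT}+\Delta+O(nL\mu)$, and always $\Phi\ge\mathrm{OPT}-O(nL\mu)$. By (14), the total length is $\tilde O((n+m)\mu)$.

The expected sum of all counter increments is $\mathbb E\int\Lambda N\,dt=\tilde O((n+m)\mu)$. A completed epoch uses more than $\mu/(8L)$ of this sum. So there are $\tilde O(n+m)$ epochs in expectation. The expected number of audits is $\mathbb E\int\Lambda N/\mu\,dt=\tilde O(n+m)$.

Step 3 runs at most once per search. It needs $K$ smoothed responses, one product of $B$ with an $m\times K$ matrix, and Lemma 3. Its cost is $\tilde O(m^\omega)$.

By Lemma 4 and Fact 1, the expected total work is $\tilde O(nm+m^{\omega+1})\le\tilde O(U^4)$. By Markov's inequality, the cap is reached with probability at most $U^{-5}$. For large $C_0$, all failures together have probability at most $U^{-4}$. The signs of the $r_{ij}$ were never used. ∎

### A.6. Proof of Theorem 2

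*Best responses.* For margins $p$, let $z=f(p)$ and $\mathrm{gap}(p)=\min_j|p_j-z|$. By (7), $\bar x_j=\mathbf 1\{p_j>z\}$ gives a best response $\bar y$, which can be found by sorting. The same identity shows that every $y=y(x)$ satisfies
$$
f(p)-\langle y,p\rangle=y_0(x)\sum_jw_j|x_j-\bar x_j|\,|p_j-z|\ge\tfrac12\,\mathrm{gap}(p)\,\|y-\bar y\|_1.\tag{15}
$$

*Few ties.* Replace $r_{ij}$ by $r_{ij}-\xi_i$, with the $\xi_i$ independent and uniform on $[0,U^{-3}]$. This lowers all primal and dual objective values by amounts in $[0,U^{-2}]$. Let $F'$ and $\mathrm{OPT}'$ refer to the perturbed problem, and put $\zeta=U^{-26}$.

Every feasible response has $y_0\ge U^{-3}$. So $p_j-\xi-f(p-\xi\mathbf 1)$ decreases in $\xi$ at rate at least $U^{-3}$. At a fixed $\eta$, each customer therefore has gap at most $2\zeta$ with probability at most $4m\zeta U^6\le\zeta U^8$, independently of the others.

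Gaps are $U^3$-Lipschitz in $\eta$ under the maximum norm. Cover $Q$ by a grid of spacing $\zeta U^{-3}$. The probability that some grid point has $2m$ customers with gap at most $2\zeta$ is at most
$$(2U^6/\zeta)^m(n\zeta U^8)^{2m}\le(2\zeta U^{24})^m\le2U^{-2}.$$
Outside this event, every $\eta\in Q$ has fewer than $2m$ customers with gap at most $\zeta$.

*Fixing most customers.* Starting from $\eta=0$ and $\Delta=U^2$, run $O(\log U)$ phases to reach $F'(\eta)-\mathrm{OPT}'\le U^{-100}$. Call a customer *decided* if her gap at $\eta$ exceeds $\zeta$. For an optimal perturbed solution $y^*$,
$$\sum_i\big[f_i(p_i)-\langle y_i^*,p_i\rangle\big]\le F'(\eta)-\mathrm{OPT}'.$$
By (15), the decided customers satisfy $\sum_i\|y_i^*-\bar y_i\|_1\le2U^{-74}$. Replacing their $y_i^*$ by $\bar y_i$ changes the revenue and each resource usage by at most $U^{-70}$.

Fix these customers at $\bar y_i$, and give the others the capacity
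$$c'=c-\sum_{i\text{ decided}}A_i\bar y_i+2U^{-70}\mathbf 1\ \ge\ U^{-70}\mathbf 1.$$
The residual optimum plus the fixed revenue is at least $\mathrm{OPT}'-U^{-70}$.

*The residual problem.* We use Dantzig–Wolfe decomposition. Apply Fact 1 to the residual dual on $[0,U^{72}]^m$, with $\varrho=e^{-L}$ and exact subgradients, stopping early if one is zero. Fewer than $2m$ customers remain, so each of the $\tilde O(m)$ queries costs $\tilde O(m^2)$.

Each query yields a profile of best responses. Add the zero profile, and let $\underline F$ be the maximum of the Lagrangians of these profiles. Since $\underline F(\eta)\ge\langle c',\eta\rangle$ and $\underline F(0)\le U^2$, its minimizer over $\eta\ge0$ lies in the cube. At every query, $\underline F$ has the same value as the residual dual and admits the same subgradient.

If $\min\underline F$ were more than $U^{-3}$ below the residual optimum, a ball of radius $e^{-L}$ near its minimizer would survive all cuts. Fact 1 excludes this. By linear programming duality, $\min\underline F$ is the best revenue of a capacity-feasible mixture of the profiles.

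This mixture problem has $\tilde O(m)$ variables and constraints. It also has an explicit interior point, near the zero profile, with slacks $U^{-O(1)}$. Path following (Renegar 1988) finds a feasible mixture within $U^{-3}$ of its optimum in $\tilde O(\sqrt m)$ Newton steps, each costing $\tilde O(m^\omega)$. Forming the mixture costs $\tilde O(m^3)$.

*Feasibility and certification.* Combine the two groups of customers and multiply the solution by $1-U^{-60}$. Since $0\in P_i$ and $c_j\ge1/U$, the result is feasible for (1). Its duality gap against $\eta$ in the original problem is at most $U^{-2}+O(U^{-3})\le\varepsilon$.

Cut off an attempt after a sufficiently large $\tilde O(nm+m^{\omega+1})$ number of operations. By Theorem 1 and Markov's inequality, an attempt succeeds with probability at least $1/2$. Feasibility and the duality gap can be checked in $\tilde O(nm+m^2)$ operations. Repeating until the check passes proves the theorem. ∎
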